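# Maximum Likelihood Phylogenetic Inference Tolerates Biased Insertions Exactly up to the Symmetries of the Substitution Model

Claude

*Autonomous unpublished manuscript*

*Abstract.*—The usual justification for treating gaps as missing data assumes that inserted nucleotides are at equilibrium and that indels are blind to the sequence. We determine how much of this maximum likelihood needs, given a correct alignment and a known reversible rate matrix with positive rates. We allow single-residue insertions of any composition, and deletion rates that depend on the letter. Maximum likelihood is then consistent on all trees if and only if all letters are deleted at the same rate and the inserted letters have their equilibrium frequency on each orbit of the symmetry group of the rate matrix. Otherwise, however rare the indels, it fails to converge to the true tree with its edge lengths, for almost all edge lengths on every binary tree with enough taxa (24 for DNA). If indel rates vary along the tree and two sequences are fragmentary, it can converge to a wrong topology. Under the Jukes–Cantor and Kimura models, with unbiased single-residue deletions, linearly many inserted residues may depend on the sequence in any way without affecting consistency. [Base composition, indels, maximum likelihood, missing data, statistical consistency, symmetry.]

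Most maximum likelihood (ML) analyses treat alignment gaps as missing data. Warnow (2012) showed that this can fail when there are no substitutions. Truszkowski and Goldman (2016) replied with a consistency theorem for positive substitution rates, which rests on two biological assumptions. Indels must be independent of substitutions, and inserted nucleotides must be independent draws from the equilibrium distribution.

Neither assumption is guaranteed by the mechanisms that produce indels. Most recent short insertions in the human genome are copies of neighboring sequence (Messer and Arndt 2007), and a mobile element need not share the composition of its host. It is known that missing data can mislead when combined with variation in substitution rates (Xia 2014; McTavish et al. 2015; Sanderson et al. 2015), and that differences in composition between lineages can mislead too (Lockhart et al. 1994; Jermiin et al. 2004). We ask a question that seems not to have been considered. Suppose that the substitution model is exactly right at every site and on every edge. Which preferences in the letters inserted and deleted can ML safely ignore?

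Here, we answer this question for single-residue indels and any known reversible model with positive rates, on any finite alphabet. A preference among inserted letters is harmless on all trees exactly when averaging over the symmetries of the rate matrix removes it. A preference among deleted letters is never harmless on all trees, even under the Jukes–Cantor model. We also show that every harmful preference can produce a wrong topology, when indel rates vary along the tree and two of the sequences have lost most of their sites.

## Preliminaries

### *Trees, Likelihoods, and Symmetries*

Let $\Sigma=\{1,\dots,q\}$, with $q\ge2$. Let $Q$ be a reversible rate matrix with $Q_{ij}>0$ for $i\ne j$ and equilibrium distribution $\pi$. We scale it so that $\sum_{i\ne j}\pi_iQ_{ij}=1$, and write $p(t)=e^{tQ}$. Unless we say otherwise, $Q$ is known.

Let $N$ be the set of taxa. A *pattern* is an element $x\in\Sigma^S$ for a nonempty $S\subseteq N$. It represents a column with gaps outside $S$. Its likelihood $P_T(x)$ is the probability that the stationary chain on the tree $T$ displays $x$ on $S$. For nonnegative weights $F$ on patterns, put

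$$\mathcal L(F|T)=\sum_xF(x)\log P_T(x),$$

omitting terms of weight zero. An *ML tree* maximizes this function when $F$ is proportional to the pattern counts of the alignment. We maximize over all binary topologies and all edge lengths in $[0,\infty]$. This space is compact, and $\mathcal L(F|\cdot)$ is a continuous map from it to $[-\infty,0]$.

The true tree $T^*$ is rooted and has positive finite edge lengths. Following Truszkowski and Goldman (2016), we compare trees through their path lengths:

$$D(T,T^*)=\max_{a,b\in N}|d_T(a,b)-d_{T^*}(a,b)|.$$

ML is *consistent* if this distance from the ML tree to $T^*$ tends to zero with probability 1 as the length $m$ of the root sequence grows.

The following is a version of the standard description of ML under misspecification (White 1982).

**Lemma 1.** *(a) If $F_k\to F$ and $T_k$ maximizes $\mathcal L(F_k|\cdot)$, then every limit point of $(T_k)$ maximizes $\mathcal L(F|\cdot)$.*

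*(b) Suppose that $F(x)=w_SP_{T^*}(x)$ for all $S$ and all $x\in\Sigma^S$, with $w_N>0$. Then every maximizer $T$ of $\mathcal L(F|\cdot)$ has $D(T,T^*)=0$.*

*Proof.* Pass to a subsequence with $T_k\to T_\infty$. If $T$ has positive edge lengths, then

$$\mathcal L(F|T)=\lim\mathcal L(F_k|T)\le\limsup\mathcal L(F_k|T_k)\le\mathcal L(F|T_\infty).$$

The last step uses the fact that all terms are nonpositive. Such trees $T$ are dense, which proves (a). In (b), Gibbs' inequality gives $P_T=P_{T^*}$, and the two-taxon marginals determine the path lengths. ■

A *symmetry* of $Q$ is a permutation $\sigma$ of $\Sigma$ with $Q_{\sigma i,\sigma j}=Q_{ij}$ for all $i,j$. The symmetries form a group $G$. They preserve $\pi$ and satisfy $P_T(\sigma x)=P_T(x)$. We call a distribution $\nu$ on $\Sigma$ *balanced* if

$$\nu(O)=\pi(O)\quad\text{for every orbit }O\text{ of }G.$$

For familiar DNA models this has a simple meaning.

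| Model | Orbits | Balanced distributions |
|---|---|---|
| Jukes–Cantor; Kimura two- and three-parameter | $\{A,C,G,T\}$ | all |
| Tamura (1992), with GC content other than $1/2$ | $\{A,T\},\{C,G\}$ | those with the equilibrium GC content |
| Any model with four distinct base frequencies | single letters | only $\pi$ |

### *The Indel Process*

Our basic process is a letter-dependent version of the model of Thorne et al. (1991). The root carries $m$ independent letters from $\pi$. Each edge $e$, of length $t_e$, lasts one unit of time, during which residues behave independently as follows.

- A residue changes its letter according to the rate matrix $t_eQ$.
- It acquires a new neighbor at rate $\lambda_e$. The new letter has distribution $\nu$.
- It is deleted at rate $\delta_{e,i}$ while its letter is $i$.

We observe the correct alignment of the leaf sequences.

The families of residues founded by different root sites are independent and identically distributed. Hence the pattern counts divided by $m$ converge with probability 1 to their expectations $F(x)$ for one family. Each $F(x)$ is a finite sum of products of entries of matrix exponentials, integrated over the time of insertion where appropriate. It is therefore analytic in the lengths and rates. The two assumptions of Truszkowski and Goldman on the structure of the alignment hold, since ungapped columns have positive frequency and every gap pattern either has positive frequency or never occurs.

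Our main result concerns indel rates that are constant relative to substitution rates.

**Theorem 1.** *Fix $\nu$, a number $\lambda>0$ and a nonnegative vector $\delta=(\delta_1,\dots,\delta_q)$. Let $\lambda_e=\lambda t_e$ and $\delta_{e,i}=\delta_it_e$. Then ML is consistent on all trees if and only if $\nu$ is balanced and $\delta_1=\dots=\delta_q$.*

*If this condition fails, take any rooted binary topology with at least $6q$ leaves. For Lebesgue-almost all edge lengths, the ML trees $T_m$ satisfy $\liminf_m D(T_m,T^*)>0$ with probability 1.*

Sufficiency comes from a known idea. Under a group-based model, the differences between the letters at the leaves do not depend on the letter at the root (Evans and Speed 1993; Székely et al. 1993). The main task is to prove necessity, that is, to rule out every cancellation of biases that is not due to symmetry.

Such cancellations do occur on small trees. Let $Q_{ij}$ take one value on the edges of a strongly regular graph and another on its nonedges. The likelihood of a two-taxon pattern depends only on whether its letters are equal, adjacent or nonadjacent. By strong regularity, the probabilities of these three events do not depend on the ancestral letter. No insertion bias then affects ML on two taxa, although such a graph can have several orbits (Brouwer and Van Maldeghem 2022).

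We use larger stars instead. Consider a star with edge lengths $t=(t_1,\dots,t_k)$ and pattern probabilities $P_t$. Let residues with letter $j$ start at its center with weight $\rho_j$, and let them be deleted at the rates in Theorem 1. Writing $\tilde p(t)=\exp(t(Q-\operatorname{diag}\delta))$, the resulting weight of $x\in\Sigma^S$ is

$$F^\rho_t(x)=\sum_j\rho_j\prod_{a\in S}\tilde p_{jx_a}(t_a)\prod_{a\notin S}\Big(1-\sum_l\tilde p_{jl}(t_a)\Big).$$

The expected score for the first edge is

$$U^\rho(t)=\sum_xF^\rho_t(x)\,\frac{\partial P_t(x)/\partial t_1}{P_t(x)}.\tag{1}$$

**Lemma 2.** *Let $k\ge3q$, and let all entries of $\rho$ be positive. If $U^\rho(t)=0$ for all $t\in(0,\infty)^k$, then $\delta$ is constant and $\rho(O)/\pi(O)$ is the same for all orbits $O$.*

The proof is given in the last section before the conclusions.

## Consistency for Balanced Insertions

The positive half of Theorem 1 holds for much more general insertions. Number the residues in order of creation: those of the root first, then the inserted ones, edge by edge, with ancestral edges first. The *fate* of a residue consists of its substitutions and deletions in all descendant lineages. Given its initial letter and its point of creation on the tree, its substitutions follow $Q$ independently of the earlier residues.

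We say that *the letters are balanced* if each initial letter lies in each orbit $O$ with probability $\pi(O)$, conditionally on its point of creation and on the earlier residues and their fates. When $G$ has one orbit this is no restriction. The root sequence is then arbitrary, and insertions may be tandem duplications or copies of a fixed element.

**Theorem 2.** *Suppose that the letters are balanced.*

*(a) Suppose that residues are deleted independently, at rates depending only on the edge, and that $O(m)$ residues are created with probability 1. Then ML is consistent, even if the times and places of insertions depend on the earlier residues and their fates.*

*(b) Suppose instead that the history of indels is drawn first, by any process, and that the letters are balanced conditionally on it. Given this history, the likelihood function has exactly the same distribution as it would for independent initial letters from $\pi$.*

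*Proof.* Call $\{\sigma x:\sigma\in G\}$ the *class* of $x$. The likelihood function depends only on the classes of the columns.

Consider a residue with initial letter $i$ that survives in the taxa $S$. In both cases, conditioning on $S$ does not alter the law of its substitutions. Replacing $i$ by $\sigma i$ transforms the law of its pattern by $\sigma$, so the law of its class depends only on the orbit of $i$. With balanced letters, this law is the same as if $i$ had been drawn from $\pi$. Thus, given $S$ and all earlier residues and fates, the class has the law induced by $P_{T^*}$. Induction on the residues proves (b).

For (a), let $\bar F_m$ be the pattern counts, averaged over $G$ and divided by $m$. Averaging does not change the likelihood. Let $w_{k,S}$ be the conditional probability that residue $k$ survives in exactly $S$, given its point of creation. For $x\in\Sigma^S$, the contribution of this residue to $m\bar F_m(x)$ lies in $[0,1]$ and has conditional mean $w_{k,S}P_{T^*}(x)$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give, with probability 1,

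$$\bar F_m(x)=\Big(\frac1m\sum_kw_{k,S}\Big)P_{T^*}(x)+o(1).$$

The coefficients in parentheses are bounded. The one for $S=N$ is bounded away from zero because of the root residues. Every limit point of $\bar F_m$ therefore has the form in Lemma 1(b), and Lemma 1(a) completes the proof. ■

The proof of (b) works with any subgroup in place of $G$, and covers the likelihood under every rate matrix invariant under that subgroup. For example, it covers the Kimura models with their rate parameters estimated.

## Inconsistency for Biased Indels

The idea is that a consistent estimate must have expected score zero. By analyticity, it is enough to test this on trees whose internal edges have been collapsed.

*Proof of Theorem 1.* Sufficiency is a case of Theorem 2(a).

For the converse, fix a rooted binary topology with at least $6q$ leaves. One child of the root subtends a clade $V$ with at least $3q$ leaves. Let leaf 1 belong to $V$. For edge lengths $t$, write $T(t)$ for the tree and $F_t$ for the limiting pattern weights, and define

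$$U(t)=\sum_xF_t(x)\,\frac{\partial}{\partial t_1}\log P_{T(t)}(x).$$

If $U(t)\ne0$, the true tree does not maximize $\mathcal L(F_t|\cdot)$. By Lemma 1(a), with probability 1 no subsequence of ML trees approaches it.

The function $U$ is real analytic for positive lengths, so either its zero set is null or it vanishes identically. Suppose that it vanishes identically. By continuity it also vanishes when internal edges have length zero. A column inserted on a pendant edge contains only one letter and contributes nothing to $U$.

First set all internal lengths to zero. Then $U$ is the function $U^\pi$ of Equation (1), and Lemma 2 shows that all the $\delta_i$ equal some number $\mu$.

Next give the edge above $V$ length $r>0$, and keep the other internal lengths at zero. Deletion is now blind to letters. The columns descended from the root therefore have law $P_{T(t)}$ given their gaps, and contribute zero to $U$. The residues inserted above $V$ reach the center of $V$ with weights

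$$\rho^{(r)}=\lambda\int_0^re^{(\lambda-\mu)s}\,e^{-\mu(r-s)}\,\nu\,p(r-s)\,ds.$$

These weights are positive, and $U=U^{\rho^{(r)}}$ on the star $V$. By Lemma 2, $\rho^{(r)}(O)/\pi(O)$ does not depend on $O$. Since $\rho^{(r)}/(\lambda r)\to\nu$ as $r\to0$, the distribution $\nu$ is balanced. ■

The same argument settles the corresponding question for ungapped alignments.

**Corollary 1.** *Suppose that there are no indels and that the root letters are independent with distribution $\nu$. If $\nu$ is balanced, ML is consistent on all trees. Otherwise it is inconsistent for almost all edge lengths on every topology with at least $3q$ leaves.*

*Proof.* The first claim follows from Theorem 2(a). For the second, collapse all internal edges. With $\delta=0$ we have $U^\pi=0$, so $U^\nu=U^{\nu+\pi}$. By Lemma 2, this function does not vanish identically. ■

## Convergence to a Wrong Topology

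Theorem 1 leaves open the possibility that only edge lengths are affected. We now show that every bias it identifies can also change the topology. In this section indel rates need not be proportional to edge lengths, and they may change along a lineage, at vertices of degree two.

We call ML *positively misleading* if there is a binary topology, different from the true one, that the ML tree has for all large $m$ with probability 1.

**Theorem 3.** *(a) If $\nu$ is not balanced, ML is positively misleading on some binary tree with $3q+2$ leaves. Insertions from $\nu$ occur on one segment of this tree, and letter-independent deletions occur on two pendant edges.*

*(b) If $\delta$ is not constant, ML is positively misleading on some binary tree with four leaves. There are no insertions, and the vector of deletion rates on each segment is either constant or a multiple of $\delta$.*

*Both conclusions persist under small changes to the lengths and indel rates. Part (a) also holds if $Q$ is estimated by ML within a compact family of scaled reversible matrices with positive rates, provided that the family is an analytic manifold near the true $Q$.*

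As in other inconsistency arguments (Chang 1996; Susko et al. 2004), we make a systematic error outweigh a short internal edge. We use two fragmentary sequences, which ML places almost independently of each other.

Take a binary *backbone* tree, with an edge from a leaf $o$ to a vertex $v$. Choose an interior point $c$ of this edge, and put the root between $o$ and $c$. A *probe* is an extra leaf joined to $c$ by a lineage of positive length without insertions. A *burst* is a segment of length zero with nonzero indel rates. Let the indel rates depend analytically on a parameter $\epsilon\ge0$ and vanish at $\epsilon=0$.

Write $\mathcal L_0$ for the limiting log-likelihood of the backbone rows, and $\mathcal L_a$ for that of the backbone together with a probe $a$. At $\epsilon=0$, each is maximized only at the truth. Its Hessian there is minus the Fisher information. This is nonsingular, because a direction that fixes all pattern probabilities to first order fixes all path lengths, and hence all edge lengths.

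For small $\epsilon$, Lemma 1 and the implicit function theorem now give a unique maximizer $\theta(\epsilon)$ of $\mathcal L_0$. Hold the backbone at $\theta(\epsilon)$. The same reasoning gives a unique best placement of $a$. It lies inside the edge $ov$, at a distance $u_a(\epsilon)$ from $o$, and has a positive finite pendant length. All these quantities are analytic in $\epsilon$.

If $Q$ is estimated, we include it in $\theta$. The argument is unchanged, since a two-taxon marginal determines $d_T(a,b)Q$ smoothly through the matrix logarithm.

**Lemma 3.** *Suppose that two probes satisfy $u_a(\epsilon)\ne u_b(\epsilon)$ for all small $\epsilon>0$. Then ML is positively misleading on a tree obtained by adding letter-independent deletions to the probes, separating their attachment points, and giving the bursts positive lengths.*

*Proof.* Fix such an $\epsilon$, with $u_a<u_b$, say. Let $T^\circ$ be the backbone $\theta(\epsilon)$ with each probe in its best place. This tree is binary, has positive edge lengths, and attaches $a$ nearer to $o$ than $b$.

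Generate data with both probes at $c$, and with additional deletions that each probe residue survives with probability $\omega$. The limiting log-likelihood is

$$(1-\omega)^2\mathcal L_0+\omega(1-\omega)\mathcal M+\omega^2\mathcal L_{ab},$$

where $\mathcal M=\mathcal L_a+\mathcal L_b$ and $\mathcal L_{ab}\le0$ refers to all rows. Any maximizer $T_\omega$ satisfies

$$(1-\omega)^2\big[\mathcal L_0(T^\circ)-\mathcal L_0(T_\omega)\big]+\omega(1-\omega)\big[\mathcal M(T^\circ)-\mathcal M(T_\omega)\big]\le-\omega^2\mathcal L_{ab}(T^\circ).$$

The first bracket is nonnegative and the second is bounded below. As $\omega\to0$, the first therefore tends to zero, and the second has upper limit at most zero. Every limit point of $T_\omega$ thus has backbone $\theta(\epsilon)$ and both probes in their best places, so it equals $T^\circ$.

Fix $\omega$ so small that all maximizers have the topology of $T^\circ$ and positive edge lengths. Now separate the true attachment points slightly, with $b$ nearer to $o$, and give the bursts small positive lengths. By Lemma 1(a), all maximizers keep the topology of $T^\circ$ under this or any other sufficiently small change of the pattern weights. The same holds for the ML trees for all large $m$, and this topology is now wrong. ■

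*Proof of Theorem 3(a).* Let $V$ be the clade below $v$, with $3q-1$ leaves. Denote a candidate placement of a probe $a$ by $\xi=(u,\ell)$, where $u$ is its distance from $o$ and $\ell$ is its pendant length. Let $(u^*,\ell^*)$ be the true placement. Put

$$\beta=\sum_xP^\nu(x)\,\frac{\partial}{\partial\ell}\log P(x).$$

Here $x$ ranges over $\Sigma^{V\cup\{a\}}$, $P$ is the stationary law, and $P^\nu$ is the law when the letter at $c$ is drawn from $\nu$. The derivative is taken at the truth. Note that $\beta$ does not depend on $u^*$.

If the segment $cv$ and the internal edges of $V$ have length zero, then $\beta$ is the score $U^\nu$ on a star with $3q$ leaves and $\delta=0$. As in Corollary 1, some choice of pendant lengths makes it nonzero. By continuity, we can take $V$ binary and all lengths positive with $\beta\ne0$.

Introduce a burst that inserts an expected $\epsilon$ residues per site. We compare two positions for it, immediately above $c$ and immediately below $c$ on the way to $v$. The backbone rows have the same law in both cases, so $\theta(\epsilon)$ is the same.

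If the burst is below $c$, the inserted columns contain only $V$, and their likelihood does not involve $\xi$. If it is above $c$, they contain $V\cup\{a\}$, and their likelihood involves $\xi$ only through $\ell-u$. Differentiate the equations $\nabla_\xi\mathcal L_a=0$ at $\epsilon=0$ and subtract. The terms in $\theta'(0)$ cancel, leaving

$$\xi'_{\rm above}(0)-\xi'_{\rm below}(0)=I^{-1}\begin{pmatrix}-\beta\\ \beta\end{pmatrix},$$

where $I$ is the Fisher information for $\xi$ in an ungapped column. In particular,

$$u'_{\rm above}(0)-u'_{\rm below}(0)=-\beta\,\frac{I_{\ell\ell}+I_{u\ell}}{\det I}.\tag{2}$$

At $u^*=0$, the score for $\ell$ is a function of the letters at $o$ and $a$ alone. The law of these two letters depends on $\xi$ only through $u+\ell$. Hence $I_{u\ell}=I_{\ell\ell}>0$ there. We fix $u^*>0$ small enough that the right side of Equation (2) is nonzero.

Now keep the backbone fixed and let $\ell^*\to0$. All pattern probabilities stay positive, and $I$ tends to a nonsingular matrix. At $\ell^*=0$ the probe displays the letter at $c$, so $P^\nu$ and $P$ give the same conditional law to $V$ given the probe. The score in the definition of $\beta$ is the score of this conditional law. Thus $\beta\to0$.

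It follows that the right side of Equation (2) is not constant in $\ell^*$. For at least one of the two positions of the burst, two probe lengths must therefore give different values of $u'(0)$. Lemma 3 applies to these two probes. ■

*Proof of Theorem 3(b).* Let the backbone consist of two leaves $o$ and $v$, each at distance $\tau$ from $c$, and let the probe have length $\tau$. Put deletion bursts at the tips of the probe and of $v$. A letter $i$ survives them with probabilities $g_1(i)=e^{-\epsilon_1\delta_i}$ and $g_2(i)=e^{-\epsilon_2\delta_i}$, respectively. The conditional law of the letter at $o$ given that at $v$ is unchanged, so the fitted backbone length is exactly $2\tau$.

Write the candidate placement as $(u,\ell)=(\tau y,\tau z)$. Let $(X,Y)$ be a random pair of distinct letters with probabilities $\pi_iQ_{ij}$. This pair is exchangeable, by reversibility. Put

$$A=\mathbb E\,g_1(X)g_2(X),\qquad B=\mathbb E\,g_1(X)g_2(Y),\qquad C=\mathbb E\,g_1(X).$$

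For a pattern with $h+1$ distinct letters, both its weight and its likelihood equal $\tau^h$ times an analytic function, and the function for the likelihood is nonzero at $\tau=0$. When $h=0$, the score in $(y,z)$ is divisible by $\tau$. Hence $\tau^{-1}\nabla_{y,z}\mathcal L_a$ is analytic in $(y,z,\tau,\epsilon_1,\epsilon_2)$ near $(1,1,0,0,0)$. At $\tau=0$ it is the gradient of

$$\begin{aligned}\Phi={}&A\log y+B\log(2-y)+B\log z-Az\\&+(2C-A-B)\log(y+z)-(C-A)(y+z).\end{aligned}$$

The first line comes from columns containing all three taxa, and the second from columns lacking $v$. The logarithms come from columns with one substitution, and the linear terms from constant columns. Columns lacking the probe do not involve $y$ or $z$.

At $\epsilon_1=\epsilon_2=0$, the Hessian of $\Phi$ at $(1,1)$ is $\operatorname{diag}(-2,-1)$. The score equations therefore have a unique local solution, with first coordinate $y(\tau,\epsilon_1,\epsilon_2)$ analytic. For fixed small $\tau>0$ and sufficiently small $\epsilon_1,\epsilon_2$, this solution is the best placement.

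If $\epsilon_1=0$, then $A=B$ and $(1,1)$ is a critical point of $\Phi$. If $\epsilon_1=\epsilon_2>0$, then

$$A-B=\tfrac12\,\mathbb E\,\big(g_1(X)-g_1(Y)\big)^2>0,$$

and we claim that no critical point has $y=1$. At such a point, with $R=(2C-A-B)/(1+z)-(C-A)$, we would have

$$A-B+R=0,\qquad B/z-A+R=0.$$

These equations give $R<0$ and $z=B/(2A-B)<1$. But $z<1$ implies $R>(A-B)/2>0$, a contradiction.

Thus $y(\tau,\epsilon,\epsilon)-y(\tau,0,\epsilon)$ is not identically zero in $\epsilon$ at $\tau=0$, nor at any sufficiently small $\tau>0$. Fix such a $\tau$. By analyticity, the difference is nonzero for all small $\epsilon>0$. Take $\epsilon_2=\epsilon$, and apply Lemma 3 to one probe with $\epsilon_1=\epsilon$ and one with $\epsilon_1=0$. ■

## Recovering the Symmetries from the Expected Score

It remains to prove Lemma 2. Equation (1) is a sum of fractions whose denominators are pattern probabilities. We find a pattern whose probability is a prime power series, and show that this prime divides the probability of another pattern only when a symmetry relates the two. If the sum vanishes, the terms from this one class must cancel the prime among themselves.

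We use the fact that the ring $\mathcal R=\mathbb R[[t_1,\dots,t_q]]$ of formal power series is a unique factorization domain (Zariski and Samuel 1960, Chapter VII). The *lowest form* of a nonzero series is its nonzero homogeneous part of least degree, and this degree is its *order*. Lowest forms multiply when series are multiplied.

*Proof of Lemma 2.* Let $W=\{q+1,\dots,k\}$. We treat $t_1,\dots,t_q$ as variables, and the remaining lengths $s=(s_b)_{b\in W}$ as positive parameters. Let $x^*$ be an ungapped pattern with $x^*_a=a$ for $a\le q$, in which every letter occurs at least twice on $W$. Write $P^*=P_t(x^*)$.

*Step 1: $P^*$ is prime.* For $x\in\Sigma^S$,

$$P_t(x)=\sum_j\pi_j\prod_{a\in S}p_{jx_a}(t_a).\tag{3}$$

We have $p_{jj}(t)=1+O(t)$, and $p_{jl}(t)=Q_{jl}t+O(t^2)$ for $l\ne j$. With $c_j=\pi_j\prod_{l\ne j}Q_{jl}$, the lowest form of $P^*$ is therefore

$$\Lambda=\sum_jc_j\prod_{b\in W}p_{jx^*_b}(s_b)\prod_{a\le q,\ a\ne j}t_a .$$

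It has degree $q-1$ and positive coefficients. As $\Lambda$ has degree one in $t_1$, any factorization of it has a factor free of $t_1$, and this factor divides $t_2\cdots t_q$. No variable divides $\Lambda$, so the factor is constant. Thus $\Lambda$ is irreducible. It follows that $P^*$ is irreducible in $\mathcal R$, and hence prime.

*Step 2: for almost all $s$, $P^*$ divides $P_t(x)$ only if $x=\sigma x^*$ with $\sigma\in G$.* The lowest form of each term in Equation (3) is a monomial with a positive coefficient, so these forms cannot cancel. The order of $P_t(x)$ is thus

$$\min_j\,\big|\{a\in S:\ a\le q,\ x_a\ne j\}\big|.$$

This is less than $q-1$ unless $S$ contains $1,\dots,q$ and $x_a=\sigma a$ on these leaves for a permutation $\sigma$. In that case the order is $q-1$, and divisibility forces the lowest form to be a constant multiple of $\Lambda$. This means that

$$\frac{c_{\sigma j}\prod_{b\in W\cap S}p_{\sigma j,x_b}(s_b)}{c_j\prod_{b\in W}p_{jx^*_b}(s_b)}\quad\text{does not depend on }j.\tag{4}$$

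For each $x$, Condition (4) is a system of analytic equations in $s$. It holds either for all $s$ or only on a null set. We discard these finitely many null sets, and suppose that it holds for all $s$.

Letting every $s_b\to\infty$ shows that $c_{\sigma j}/c_j$ does not depend on $j$. Next let all the parameters except one, $s_b$, tend to infinity. If $b\notin S$, we find that $p_{jx^*_b}(s_b)$ does not depend on $j$, which is false for small $s_b$. So $b\in S$, and the vectors

$$\big(p_{\sigma j,x_b}(s_b)\big)_j\quad\text{and}\quad\big(p_{jx^*_b}(s_b)\big)_j$$

are proportional. Letting $s_b\to0$ gives $x_b=\sigma x^*_b$. Thus $x=\sigma x^*$.

Every letter occurs on $W$, so there are numbers $\gamma_l(r)$ with $p_{\sigma j,\sigma l}(r)=p_{jl}(r)\gamma_l(r)$ for all $j,l$ and all $r>0$. Summing over $l$ gives $p(r)\gamma(r)=\mathbf 1=p(r)\mathbf 1$. As $p(r)$ is invertible, $\gamma(r)=\mathbf 1$. Hence $\sigma$ preserves $p(r)$ for all $r$, and $\sigma\in G$.

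*Step 3: the class of $x^*$ cancels by itself.* After clearing denominators, $U^\rho=0$ is an identity between entire functions, and hence holds in $\mathcal R$. The terms of Equation (1) with $x=\sigma x^*$, $\sigma\in G$, add up to

$$\frac{H\cdot\partial P^*/\partial t_1}{P^*},\qquad H=\sum_{\sigma\in G}F^\rho_t(\sigma x^*).$$

By Step 2, no other denominator is divisible by the prime $P^*$. So $P^*$ divides $H\cdot\partial P^*/\partial t_1$. The derivative has order $q-2$, so $P^*$ divides $H$.

The entries of $\tilde p(t)$ have the same lowest forms as those of $p(t)$. Hence $H$ has order $q-1$, and its lowest form must be a constant multiple of $\Lambda$. Comparing the coefficients of $\prod_{a\le q,\,a\ne j}t_a$, and using $p_{\sigma j,\sigma l}=p_{jl}$, we find that

$$\sum_{\sigma\in G}\frac{\rho_{\sigma j}}{\pi_j}\prod_{b\in W}\frac{\tilde p_{\sigma j,\sigma x^*_b}(s_b)}{p_{\sigma j,\sigma x^*_b}(s_b)}\quad\text{does not depend on }j.\tag{5}$$

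This holds for almost all $s$, and so for all $s$ by continuity.

*Step 4: reading off $\rho$ and $\delta$.* Expanding the matrix exponentials shows that, for all $j$ and $l$, the following ratio is analytic at zero:

$$\frac{\tilde p_{jl}(r)}{p_{jl}(r)}=1-\frac{\delta_j+\delta_l}{2}\,r+O(r^2).$$

At $s=0$, the sum in (5) equals $|G|\,\rho(O)/\pi(O)$, where $O$ is the orbit of $j$. This proves the claim about $\rho$.

Let $Z^{j,\sigma}$ be the vector with entries $Z^{j,\sigma}_l=\delta_{\sigma j}+\delta_{\sigma l}$. Differentiate (5) at $s=0$ in one parameter, or in two distinct parameters. Every letter occurs at least twice on $W$, so these derivatives produce all monomials of degree one or two in $Z^{j,\sigma}$. Consequently, for every polynomial $f$ of degree at most two,

$$\sum_{\sigma\in G}\frac{\rho_{\sigma j}}{\pi_j}\,f(Z^{j,\sigma})\quad\text{does not depend on }j.$$

Fix a letter $i$, and take

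$$f(Z)=\Big(Z_i-\frac2q\sum_l(Z_l-\delta_l)\Big)^2.$$

Then $f(Z^{j,\sigma})=(\delta_{\sigma i}-\delta_{\sigma j})^2$. The sum is zero for $j=i$, so it is zero for every $j$. Its terms are nonnegative, and the term of the identity permutation gives $\delta_i=\delta_j$. ■

## Conclusions

For the indel processes considered here, symmetry of the substitution model is the only thing that protects ML against biased insertions on all trees. Under the Jukes–Cantor model used by Truszkowski and Goldman (2016), their assumption about inserted nucleotides can be dropped. Under a model with four distinct base frequencies, the equilibrium composition is necessary. They also suggested that independence between indels and substitutions is essential. Our results separate the two kinds of indel: balanced insertions may occur at rates that depend on the sequence, whereas deletion rates may not depend on the letter deleted.

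The results have limits. We assumed that every substitution rate is positive, which excludes codon models that forbid multiple changes. When $Q$ is estimated, the nonzero score in Theorem 1 shows only that the tree and $Q$ cannot both converge to the truth, although Theorem 3(a) still gives a wrong topology. A balanced insertion bias is known to be harmless only if the fitted model keeps the relevant symmetries, which it need not do when base frequencies are estimated.

Finally, we have not quantified the errors, which may be small when indels are rare. Our examples of wrong topologies use a short internal edge, varying indel rates and two fragmentary sequences. Whether every unbalanced insertion composition can produce a wrong topology at fixed, small indel rates remains open.

## References

Brouwer A.E., Van Maldeghem H. 2022. Strongly regular graphs. Cambridge: Cambridge University Press.

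Chang J.T. 1996. Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters. Math. Biosci. 134:189–215.

Evans S.N., Speed T.P. 1993. Invariants of some probability models used in phylogenetic inference. Ann. Stat. 21:355–377.

Jermiin L.S., Ho S.Y.W., Ababneh F., Robinson J., Larkum A.W.D. 2004. The biasing effect of compositional heterogeneity on phylogenetic estimates may be underestimated. Syst. Biol. 53:638–643.

Lockhart P.J., Steel M.A., Hendy M.D., Penny D. 1994. Recovering evolutionary trees under a more realistic model of sequence evolution. Mol. Biol. Evol. 11:605–612.

McTavish E.J., Steel M., Holder M.T. 2015. Twisted trees and inconsistency of tree estimation when gaps are treated as missing data—the impact of model mis-specification in distance corrections. Mol. Phylogenet. Evol. 93:289–295.

Messer P.W., Arndt P.F. 2007. The majority of recent short DNA insertions in the human genome are tandem duplications. Mol. Biol. Evol. 24:1190–1197.

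Sanderson M.J., McMahon M.M., Stamatakis A., Zwickl D.J., Steel M. 2015. Impacts of terraces on phylogenetic inference. Syst. Biol. 64:709–726.

Susko E., Inagaki Y., Roger A.J. 2004. On inconsistency of the neighbor-joining, least squares, and minimum evolution estimation when substitution processes are incorrectly modeled. Mol. Biol. Evol. 21:1629–1642.

Székely L.A., Steel M.A., Erdős P.L. 1993. Fourier calculus on evolutionary trees. Adv. Appl. Math. 14:200–216.

Tamura K. 1992. Estimation of the number of nucleotide substitutions when there are strong transition-transversion and G+C-content biases. Mol. Biol. Evol. 9:678–687.

Thorne J.L., Kishino H., Felsenstein J. 1991. An evolutionary model for maximum likelihood alignment of DNA sequences. J. Mol. Evol. 33:114–124.

Truszkowski J., Goldman N. 2016. Maximum likelihood phylogenetic inference is consistent on multiple sequence alignments, with or without gaps. Syst. Biol. 65:328–333.

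Warnow T. 2012. Standard maximum likelihood analyses of alignments with gaps can be statistically inconsistent. PLoS Curr. 4:RRN1308.

White H. 1982. Maximum likelihood estimation of misspecified models. Econometrica 50:1–25.

Xia X. 2014. Phylogenetic bias in the likelihood method caused by missing data coupled with among-site rate variation: an analytical approach. In: Bioinformatics research and applications. Cham: Springer.

Zariski O., Samuel P. 1960. Commutative algebra, volume II. Princeton: Van Nostrand.
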